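# The Best Access Topology for Multi-access Coded Caching with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial topology, which has one user for every $r$-subset of $C$ caches, has been compared with several other topologies in terms of per user rate. We compare it with all topologies of access degree $r$. We assume uncoded placement, at least as many files as users, a memory ratio $M/N<1/r$, and a positive integer $t=CM/N$. For every $r$ there is a $\gamma_r>0$ such that, when $M/N\le\gamma_r$, the combinatorial topology has exactly the least per user rate. It is then the only minimizer, up to replicating all users equally. At larger memories it can be beaten by a network whose users share a core of caches. These core networks attain the optimal exponent of the per user rate as $r,t\to\infty$. For fixed $r/t$, we find the exact threshold in $rM/N$ above which their advantage is exponential in $r$.

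## I. Introduction

Coded caching [1] lowers peak traffic by making each transmission useful to many users. In a multi-access network every user reads $r$ of the $C$ caches. The saving therefore depends on the *topology*, that is, on which users read which caches. Topologies with different numbers of users $K$ are compared through the per user rate $R/K$, where $R$ is the delivery rate [4]. We ask for the least per user rate when the topology is designed together with the placement and the delivery.

### Known schemes and bounds in multi-access

*1) Cyclic schemes:* In the model of [2], each user reads $r$ consecutive caches. The scheme of [3] is optimal under uncoded placement for this topology when $C=rt+1$. A scheme within a factor of two under uncoded placement is given in [9].

*2) Schemes from designs:* Topologies from cross resolvable designs appear in [4], and topologies from more general designs in [7].

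*3) Muralidhar-Katyal-Rajan (MKR) scheme [5]:* The combinatorial topology has $K=\binom Cr$ users. The MKR scheme serves it with per user rate
$$\rho_0=\frac{\binom{C-r}{t}}{\binom Ct\binom{t+r}{r}}. \tag{1}$$
For $M/N<1/r$ it wins most of the comparisons made in [5], but loses to [3] for some parameters with $C=rt+1$. Coded placement can improve it [10].

*4) Brunero-Elia bounds [6]:* The MKR scheme is optimal for its own topology under uncoded placement. The same work bounds the average rate over ensembles of topologies that share one placement. It leaves open whether another topology has a higher gain, and it is the closest work to ours.

*5) Bounds for a given topology:* For $r=1$, the optimal rate under uncoded placement is known for every profile of users per cache [11]. For general $r$, an index coding bound is evaluated numerically in [8], with the placement of [1] held fixed.

### A. Our Contributions

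All results assume uncoded placement, $N\ge K$, a positive integer $t$ and $M/N<1/r$. The delivery is unrestricted, and the placement may depend on the topology.

- We propose core networks, which beat the MKR scheme by an unbounded factor already for $t=2$ (Theorem 1 and Example 2).
- We prove a converse for all topologies. Core networks match its exponent as $r,t\to\infty$ (Theorem 2).
- For fixed $r/t$, we find the threshold at which the combinatorial topology stops having the optimal exponent (Theorem 3).
- We prove that the combinatorial topology is exactly optimal, and unique up to replication, whenever $M/N$ is below a constant depending only on $r$ (Theorem 4).

*Notations:* We write $[n]=\{1,\dots,n\}$, $\gamma=M/N=t/C$ and $\mu=r\gamma<1$. Let
$$\phi(a,b)=a\ln(1+b/a)+b\ln(1+a/b),$$
with $\phi=0$ when $ab=0$. This function is increasing, concave and homogeneous of degree one. For positive integers $a,b$, the standard entropy estimates [15, Ch. 10] give
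$$e^{\phi(a,b)}/\sqrt{8a}\le\binom{a+b}{a}\le e^{\phi(a,b)}. \tag{2}$$

## II. The Proposed Scheme

A server holds $N$ independent files of unit size and reaches $K\le N$ users over an error-free shared link. Each of $C$ caches stores a subset of the library bits, of size at most $M$. A topology assigns an $r$-subset of $[C]$ to each user, and we allow repetitions. Every user must decode its demand from the broadcast and its $r$ caches. The rate $R$ is the worst-case size of the broadcast.

For given $C,r,t$, let $\rho^*$ be the infimum of $R/K$ over all topologies, all $N\ge K$ and all schemes.

Fix $j\in\{0,\dots,r-1\}$. The *core network* has one user $[j]\cup U$ for every $(r-j)$-subset $U$ of $[C]\setminus[j]$. Put
$$t_j=\left\lfloor\frac{(C-j)\gamma}{1-j\gamma}\right\rfloor=\left\lfloor1+\frac{t-1}{1-j\gamma}\right\rfloor. \tag{3}$$

*Placement Phase:* Cut $j$ disjoint pieces of size $\gamma$ from each file and store one in each core cache. Split the remaining fraction $1-j\gamma$ of file $W_n$ into equal subfiles $W_{n,T}$, indexed by the $t_j$-subsets $T$ of $[C]\setminus[j]$. Cache $c\notin[j]$ stores $W_{n,T}$ whenever $c\in T$. It then holds a fraction $(1-j\gamma)t_j/(C-j)\le\gamma$ of each file.

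*Delivery Phase:* Let $d_U$ be the demand of user $[j]\cup U$. As in the MKR scheme, for every $S\subseteq[C]\setminus[j]$ of size $t_j+r-j$ the server sends
$$\bigoplus_{U\subseteq S,\ |U|=r-j}W_{d_U,S\setminus U}.$$

A user reads the first $j$ pieces from the core. It lacks $W_{d_U,T}$ only if $T\cap U=\emptyset$. In the transmission for $S=U\cup T$, the index $S\setminus U'$ of every other term meets $U$. The user cancels these terms and decodes.

**Theorem 1.** The core network achieves the per user rate
$$\rho_j=(1-j\gamma)\,\frac{\binom{C-r}{t_j}}{\binom{C-j}{t_j}}\binom{t_j+r-j}{r-j}^{-1}. \tag{4}$$

*Proof:* There are $\binom{C-j}{t_j+r-j}$ transmissions, each of size $(1-j\gamma)/\binom{C-j}{t_j}$, and $\binom{C-j}{r-j}$ users. ∎

**Remark 1.** The case $j=0$ is the MKR scheme. A core uses up $j$ links of each user, but it shrinks the library that the other caches must hold. The coding gain changes from $\binom{t+r}{r}$ to $\binom{t_j+r-j}{r-j}$.

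**Remark 2.** Replacing every user by $n$ copies and repeating the delivery $n$ times preserves $R/K$. Our comparisons therefore also hold between networks with equal numbers of users.

### A. Examples

**Example 1.** Let $C=20$, $r=9$ and $t=2$, so that $\rho_0=1/190$. With $j=5$, the core holds half of each file and $t_5=3$. There are $1365$ users and $R=99/14$. Hence $\rho_5=33/6370<1/193$.

**Example 2.** Let $C=4n$, $r=2n-1$, $t=2$ and $j=n\ge2$. Then
$$\rho_0=\binom{4n}{2}^{-1},\qquad \rho_n=\frac{\binom{2n+1}{3}}{2\binom{3n}{3}\binom{n+2}{3}}.$$
The ratio $\rho_0/\rho_n$ is about $3.83$ for $C=100$, and is asymptotic to $9n/64$.

## III. Performance Analysis

Fix any topology and scheme. Let $U$ be the access set of a uniformly random user. Independently, let $T$ be the set of caches storing a uniformly random library bit. Then $P(c\in T)\le\gamma$ for every cache $c$.

Given a linear order on $[C]$, write $U\prec T$ if every element of $U$ strictly precedes every element of $T$. Put $L=P(U\prec T)$, which is a function of the order. The next lemma is the acyclic index coding bound of [12], in the form underlying [6].

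**Lemma 1.** For every order, $R/K\ge L$.

*Proof:* Let $A_i$ be the initial segment of the order that ends at the last cache of user $i$. Number the users so that $A_1\subseteq A_2\subseteq\cdots$. For distinct demands, let $B_i$ be the bits requested by user $i$ that lie in no cache of $A_i$.

The caches of user $i$ contain no bit of $B_i,B_{i+1},\dots$. Hence the broadcast and the bits outside $\bigcup_iB_i$ determine $B_1,B_2,\dots$ in turn. So $R$ is at least the total size of the $B_i$. Average over all distinct demands. ∎

### A. Comparison with all topologies

For real $x\in[0,r]$ define
$$G(x)=\phi\Big(r-x,\frac{t}{1-x\gamma}\Big),\qquad \Gamma=\max_{0\le x\le r}G(x).$$

**Theorem 2.** For all positive integers $C,r,t$ with $rt<C$,
$$\frac{(1-\mu)^2}{30r}\,e^{-\Gamma}\ \le\ \rho^*\ \le\ \min_j\rho_j\ \le\ 8\sqrt r\,e^{-(1-1/t)\Gamma}.$$
In particular, $\ln(1/\rho^*)\sim\Gamma$ as $\min(r,t)\to\infty$, uniformly in $C>rt$.

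We first prove a calculus lemma. The function $s(\kappa)=(r-\kappa/\gamma)/(1-\kappa)$ is decreasing on $[0,1)$, because $\mu<1$. Let $\psi(y)=-\ln(1-e^{-1/y})$, with $\psi(0)=0$.

**Lemma 2.** For each $\kappa\in[0,1)$ there are $z>0$, $\alpha\in[0,1]$ and $\alpha'$ such that
$$\psi(u/z)\le\alpha u+\alpha'\quad\text{for }0\le u\le\tfrac1{1-\kappa},\qquad \alpha s(\kappa)+\alpha' r+zt\le\Gamma .$$

*Proof:* With $x=1/y$ we have $\psi'(y)=x^2/(e^x-1)$. Its derivative in $x$ has the sign of $2(1-e^{-x})-x$. So $\psi$ is convex and then concave, with its inflection at some $y<1$.

The tangent intercept $\psi(y)-y\psi'(y)$ therefore starts at $0$, decreases and then increases. It vanishes again at $y_0=1/\ln2$. It follows that $\psi(y)/y$ is nondecreasing on $(0,y_0]$, and that every tangent at a point $y\ge y_0$ lies above $\psi$ on $[0,\infty)$.

Suppose $r\le t$. Take $z=\ln(1+r/t)\le\ln2$, and let $\alpha u+\alpha'$ be the tangent to $\psi(u/z)$ at $u=1$. Then $\alpha=z/(e^z-1)\le1$ and $\alpha+\alpha'=\ln(1+t/r)$. Since $s(\kappa)\le r$, the required sum is at most $\phi(r,t)$.

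Suppose $r>t$. Put $v=1/(1-\kappa)$, $a=r-\kappa/\gamma$ and $b=tv$. Let $\kappa_0$ be the value of $\kappa$ at which $a=b$. For $\kappa\le\kappa_0$ take
$$z=v\ln(1+a/b),\qquad \alpha=v^{-1}\ln(1+b/a),\qquad \alpha'=0.$$
The first inequality holds because $v/z\le y_0$ and $\psi(v/z)=\alpha v$. The required sum equals $\phi(a,b)=G(\kappa/\gamma)$.

At $\kappa_0$ the line is the tangent at $y_0$, so it is valid for all $u\ge0$. As $s$ is decreasing, the parameters for $\kappa_0$ also serve every $\kappa>\kappa_0$. ∎

*Proof of Theorem 2:* We begin with the lower bound. The idea is to discard the bits that almost all users can read, and then to favour the caches that spent their memory on those bits.

Put $\delta=(1-\mu)/(2r)$ and $B=2/(1-\mu)$. For a function $w:2^{[C]}\to[0,1]$, giving the fraction discarded, define
$$\kappa=E\,w(T),\qquad \kappa_c=E[w(T)1_{c\in T}],\qquad m_U=\gamma^{-1}E_T[w(T)1_{T\cap U=\emptyset}].$$
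By the union bound, every user satisfies
$$\kappa\le\gamma m_U+\sum_{c\in U}\kappa_c. \tag{5}$$

Choose $w$ to maximize
$$\Psi=\ln E_Ue^{-Bm_U}+B\delta\kappa/\gamma .$$
Comparison with $w=0$ gives $\Psi\ge0$. By (5), $m_U\ge\kappa/\gamma-r$, so $\Psi\ge0$ forces $\kappa\le\mu/(1-\delta)$. Consequently
$$v:=\frac1{1-\kappa}\le B,\qquad E_Ue^{-Bm_U}\ge e^{-B\delta\kappa/\gamma}\ge e^{-2}.$$

Let $T'$ have the law of $T$ reweighted by $v(1-w(T))$. For each set $T_0$ in its support we have $w(T_0)<1$, and hence $\partial\Psi/\partial w(T_0)\le0$. This says that
$$E_U\big[e^{-Bm_U}1_{U\cap T_0=\emptyset}\big]\ge\delta\,E_Ue^{-Bm_U}\ge\delta e^{-2}. \tag{6}$$

Put $u_c=v(1-\kappa_c/\gamma)\in[0,v]$. Then $P(c\in T')\le\gamma u_c$. Together with (5), this gives
$$E\sum_{c\in T'}\frac1{u_c}\le t,\qquad \sum_{c\in U}u_c\le s(\kappa)+Bm_U. \tag{7}$$

Take $z$ from Lemma 2. Form a random set $A$ by including each cache $c$ independently with probability $1-e^{-z/u_c}$, read as $1$ if $u_c=0$. By (7) and Lemma 2, every user satisfies
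$$P(U\subseteq A)=\exp\Big(-\sum_{c\in U}\psi(u_c/z)\Big)\ge e^{zt-\Gamma}e^{-Bm_U}.$$

Apply Lemma 1 to an order that starts with $A$, and average over $A$. For fixed disjoint $U$ and $T$, the events $U\subseteq A$ and $T\cap A=\emptyset$ are independent. By (6), (7) and Jensen's inequality,
$$\frac RK\ge\frac1v\,e^{zt-\Gamma}\,\delta e^{-2}\,E\exp\Big(-z\sum_{c\in T'}\frac1{u_c}\Big)\ge\frac{\delta}{Be^2}\,e^{-\Gamma}.$$
This proves the lower bound, since $4e^2<30$.

For the upper bound, write $a=r-x$, $b=t/(1-x\gamma)$ and $\mu_x=a\gamma/(1-x\gamma)\le\mu$. Then
$$G'(x)=\mu_x\,\frac ba\ln(1+a/b)-\ln(1+b/a)\le1. \tag{8}$$
Rounding a maximizer down gives an integer $j<r$ with $G(j)\ge\Gamma-1$. By (3), $t_j\ge(t-1)/(1-j\gamma)$, so concavity gives $\phi(r-j,t_j)\ge(1-1/t)G(j)$. Now use (2), (4) and $e\sqrt8<8$.

Finally, $1/(1-\mu)\le rt+1$ and $\Gamma\ge\ln\binom{r+t}{r}$. The logarithms of both prefactors are therefore $o(\Gamma)$ as $\min(r,t)\to\infty$. ∎

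### B. Comparison with the MKR Scheme [5]

Define
$$\vartheta(y)=\frac{y\ln(1+1/y)}{\ln(1+y)}.$$

**Theorem 3.**

(a) If $\mu\le\vartheta(r/t)$, which always holds when $r\le t$, then $\rho_0\le85\,r^{3/2}(1-\mu)^{-2}\rho^*$.

(b) Let $r\to\infty$ with $r/t$ and $\mu$ fixed and $\vartheta(r/t)<\mu<1$. Then $\rho_0/\min_j\rho_j=e^{(\lambda+o(1))r}$, where $\lambda=(\Gamma-\phi(r,t))/r$ is a positive constant.

*Proof:* Put $g(y)=y/((1+y)\ln(1+y))$, which exceeds $1/(1+y)$. Then
$$\frac{d\ln\vartheta}{d\ln y}=1-g(y)-g(1/y)<0.$$
So $\vartheta$ is decreasing, and $\vartheta(1)=1$.

By (8), $G'(x)$ has the sign of $\mu_x-\vartheta(a/b)$. Both $\mu_x$ and $a/b$ decrease in $x$, so this difference decreases too. Hence $\Gamma=G(0)=\phi(r,t)$ if and only if $\mu\le\vartheta(r/t)$.

By (1) and (2),
$$(1-\mu)e^{-\phi(r,t)}\le\rho_0\le\sqrt{8r}\,e^{-\phi(r,t)}.$$
Both parts now follow from Theorem 2. By homogeneity, $\lambda$ depends only on $r/t$ and $\mu$. ∎

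### C. Exact comparison at small memory

**Theorem 4.** For every $r$ there is a $\gamma_r>0$ such that $\rho^*=\rho_0$ for all positive integers $t,C$ with $t/C\le\gamma_r$. In this range, a topology has optimal per user rate $\rho_0$ if and only if all $r$-subsets of $[C]$ carry the same number of users.

Averaging Lemma 1 over a uniformly random order, as in the permutation proof of Bollobás's inequality [14], does not suffice. Another topology can make $U$ and $T$ intersect more often, and the mean of $L$ then falls below $\rho_0$. We show that in this case $L$ fluctuates enough to exceed $\rho_0$ for some order.

We use a version of the global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer [13, Theorem 3.4]. The proof uses their one-variable estimate.

**Lemma 3.** Let $Y_1,\dots,Y_n$ be independent with $EY_c=0$, $|Y_c|\le1$ and $EY_c^2\le\sigma$. Put $Y_S=\prod_{c\in S}Y_c$. For any vectors $a_S$ in a Euclidean space,
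$$E\Big|\sum_Sa_SY_S\Big|^4\le\sum_Q(3\sigma)^{|Q|}\Big(\sum_{S\supseteq Q}(4\sigma)^{|S\setminus Q|}|a_S|^2\Big)^2.$$

*Proof:* Write the sum as $x+Y_ny$, where $x,y$ do not involve $Y_n$. Averaging over $Y_n$ gives at most
$$|x|^4+\sigma\big(6|x|^2|y|^2+4|x||y|^3+|y|^4\big)\le(|x|^2+4\sigma|y|^2)^2+3\sigma|y|^4.$$
Apply induction on $n$ to the vector-valued polynomials $(x,2\sqrt\sigma\,y)$ and $y$. ∎

*Proof of Theorem 4:* The stated topologies achieve $\rho_0$ by Remark 2. Conversely, suppose that a topology has optimal per user rate at most $\rho_0$. Throughout, $\gamma$ is small in terms of $r$, and all implied constants depend only on $r$.

By Lemma 1 and compactness, there is a law of $T$ with $P(c\in T)\le\gamma$ for all $c$ and
$$L\le\rho_0\quad\text{for every order}. \tag{9}$$
Enlarging $T$ cannot increase $L$, so we may assume $P(c\in T)=\gamma$ for all $c$. Write $k=|T|$, so that $Ek=t$. Let $\bar U$ be a uniform $r$-subset of $[C]$. We will show that $U$ has the law of $\bar U$ and that the optimal per user rate is at least $\rho_0$.

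In a uniformly random order, an $n$-set precedes a disjoint $k$-set with probability
$$\beta_n(k)=\prod_{i=1}^n\frac{i}{k+i}.$$
This is convex and nonincreasing in $k$. Write $\beta=\beta_r$. Both $\rho_0$ and $\beta(t)$ are $\Theta(t^{-r})$.

**Step 1: No set of caches is read by many users.** Let $p(S)=P(S\subseteq U)$, and take $1\le|S|\le r$. Order $S$ first and the other caches at random.

For fixed $U$, the event $\mathcal E$ that $T$ misses $U\cup S$ has probability at least $1-2\mu$. By Jensen's inequality, for $n\le r$,
$$E[1_{\mathcal E}\beta_n(k)]\ge P(\mathcal E)\,\beta_n\big(t/P(\mathcal E)\big)\ge(1-2\mu)^{r+1}\beta_n(t).$$
Use this with $n=|U\setminus S|$. Since $\beta_{r-m}(t)\ge(1+(t/r)^m)\beta(t)$ for $m\ge1$, (9) gives
$$\beta(t)\ge\rho_0\ge(1-2\mu)^{r+1}\big(1+p(S)(t/r)^{|S|}\big)\beta(t).$$
Therefore
$$t^{|S|}p(S)=O(\gamma). \tag{10}$$

**Step 2: Measuring the asymmetry.** Call $T$ *regular* if $t/2\le k\le2t$, and write $E'[\,\cdot\,]=E[\,\cdot\,1_{T\text{ regular}}]$. Let $q(S)=E'1_{S\subseteq T}$. A bar on $p$ or $q$ denotes the average over all sets of the same size. Define
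$$\zeta(S)=t^{|S|}\big(p(S)-\bar p(S)\big),\qquad \eta(S)=q(S)-\bar q(S),$$
$$\langle f,g\rangle=\sum_{1\le|S|\le r}t^{-|S|}f(S)g(S),\qquad V=\|\zeta\|^2+\|\eta\|^2.$$
Our aim is to prove $V=0$.

Every regular $T$ satisfies
$$\sum_{Q\subseteq T}t^{-|Q|}=(1+1/t)^k\le e^2. \tag{11}$$
Also $\sum_{S\supseteq Q}p(S)\le2^rp(Q)$. With (10), these facts and their averaged versions give, for sets of size at most $r$,
$$|\zeta(S)|+|\eta(S)|=O(\gamma),\qquad \sum_{S\supseteq Q}t^{-|S\setminus Q|}\big(|\zeta(S)|+|\eta(S)|\big)=O(1). \tag{12}$$
In particular $V=O(\gamma)$.

For fixed $T$ and $S$ disjoint from it, possibly empty, put
$$\zeta_T(S)=t^{|S|}\big[P(S\subseteq U,\ U\cap T=\emptyset)-P(S\subseteq\bar U,\ \bar U\cap T=\emptyset)\big].$$
Inclusion-exclusion gives $\zeta_T(S)=\sum_{Q\subseteq T}(-1/t)^{|Q|}\zeta(S\cup Q)$. By Cauchy-Schwarz and (11),
$$E'\sum_{S\cap T=\emptyset}t^{-|S|}\big(\zeta_T(S)-\zeta(S)\big)^2\le e^2\,E'\sum_{S\cap T\ne\emptyset}t^{-|S|}\zeta(S)^2=O(\gamma V). \tag{13}$$

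**Step 3: $L$ is close to $\rho_0$ on average.** Put $\varepsilon(k)=(k/t-1)^2$ for regular sizes. For the other sizes put $\varepsilon(k)=k/t+\beta(k)/\beta(t)$, which is at least $1$. Let $\xi=E\varepsilon(k)$.

Let $a(k)=\prod_{i=0}^{r-1}\max\{0,1-k/(C-i)\}$. At integers this is the probability that $\bar U$ misses a given $k$-set. The function $g=a\beta$ is convex, with $g(t)=\rho_0$ and $g''(k)=\Omega((k+1)^{-r-2})$ on $[0,2t]$.

At every integer $k$, the excess of $g$ over its tangent at $t$ is $\Omega(\rho_0\varepsilon(k))$. For regular sizes this is Taylor's formula. For $k>2t$ it follows by convexity from the case $k=2t$. For $k<t/2$ the excess is at least $\int_k^{2k+1}(x-k)g''(x)\,dx=\Omega(\beta(k))$. Hence
$$Eg(k)\ge\rho_0(1+\Omega(\xi)).$$

For a uniformly random order,
$$EL=Eg(k)+E[\beta(k)\zeta_T(\emptyset)].$$
We bound the last term in three parts.

- By (10), $|\zeta_T(\emptyset)|=O(\gamma k/t)$. So irregular sets contribute $O(\rho_0\gamma\xi)$.
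- On regular sets, $\beta(k)-\beta(t)=O(\rho_0\sqrt{\varepsilon(k)})$. By (13), replacing $\beta(k)$ with $\beta(t)$ costs $O(\rho_0\sqrt{\gamma\xi V})$.
- The function $\zeta$ sums to zero over the sets of each size. So $E'\zeta_T(\emptyset)=\sum_Q(-1/t)^{|Q|}\zeta(Q)\eta(Q)$, which has absolute value at most $V$.

Thus
$$1\ge EL/\rho_0\ge1+\Omega(\xi)-O\big(\gamma\xi+\sqrt{\gamma\xi V}+V\big).$$
For small $\gamma$ this yields $\xi=O(V)$ and $1-EL/\rho_0=O(V)$.

Let $L'=P(U\prec T,\ T\text{ regular})$. Then $E(L-L')\le\beta(t)\xi$. Consequently $D=1-L'/\rho_0$ satisfies
$$0\le D\le1,\qquad ED=O(V). \tag{14}$$

**Step 4: The low-degree coefficients of $L'$.** Generate the order by sorting independent exponential variables $X_c$ of mean one. For $\ell\in\{1,2\}$ put
$$Y_c=(1+\ell t)e^{-\ell tX_c}-1.$$
Then $EY_c=0$, $|Y_c|\le2t$ and $EY_c^2\le t$. Moreover,
$$E[Y_c1_{X_c\le z}]=-E[Y_c1_{X_c>z}]=e^{-z}(1-e^{-\ell tz}).$$
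For $i+j\le r$ define
$$F_i(z)=(1-e^{-z})^{r-i}e^{-iz}(1-e^{-\ell tz})^i,$$
$$h_{i,j}(k)=\frac1{\rho_0t^i}\int_0^\infty e^{-kz}(e^{-\ell tz}-1)^jF_i'(z)\,dz.$$

For fixed $U,T$, the expectation $E[Y_S1_{U\prec T}]$ vanishes unless $U\cap T=\emptyset$ and $S\subseteq U\cup T$. In that case, conditioning on the variables in $U$ shows that it equals $\rho_0t^ih_{i,j}(k)$, where $i=|S\setminus T|$ and $j=|S\cap T|$.

The product rule gives $|F_i'(z)|\le r(2t)^iz^{r-1}$. So for regular sizes,
$$h_{i,j}(k)=O(1),\qquad h_{i,j}(k)-h_{i,j}(t)=O(\sqrt{\varepsilon(k)}). \tag{15}$$

For $|S|=m\in[r]$ put
$$\hat L(S)=E[Y_SL']/\rho_0,\qquad f_\ell(S)=h_{m,0}(t)\zeta(S)+h_{0,m}(t)\eta(S).$$
We claim that
$$\|\hat L-f_\ell\|^2=O(\gamma V). \tag{16}$$
With $i,j$ as above, we have $\hat L=I+J$, where
$$I(S)=E'[h_{i,j}(k)\zeta_T(S\setminus T)],\qquad J(S)=E'\omega_{i,j}(k),$$
$$\omega_{i,j}(k)=h_{i,j}(k)\,t^i\binom{C-k-i}{r-i}\Big/\binom Cr.$$

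*The term $I$.* The event $S\cap T\ne\emptyset$ has probability at most $\mu$. By Cauchy-Schwarz, (11) and (13), its contribution to $I$ has squared norm at most
$$O(\gamma)\,E'\sum_{|S|\le r}t^{-|S|}\zeta_T(S\setminus T)^2=O(\gamma V).$$
On the complementary event, (13) lets us replace $\zeta_T(S)$ by $\zeta(S)$, with an error of squared norm $O(\gamma V)$. By (15) and $\xi=O(\gamma)$,
$$E'[h_{m,0}(k)1_{S\cap T=\emptyset}]=h_{m,0}(t)+O(\sqrt\gamma).$$
So $I$ equals $h_{m,0}(t)\zeta$ up to an error of squared norm $O(\gamma V)$.

*The term $J$.* The average of $J$ over $m$-sets is zero. Indeed, averaging over $S$ amounts to replacing $T$ by a uniform set of the same size. The probability that $\bar U$ precedes such a set does not depend on the order, and $EY_S=0$.

Fix $m$, and put $w_n=\sum_{j=0}^n(-1)^{n-j}\binom nj\omega_{m-j,j}$ for $0\le n\le m$. Binomial inversion gives
$$J(S)=\sum_{Q\subseteq S}E'[w_{|Q|}(k)1_{Q\subseteq T}]=\sum_{\emptyset\ne Q\subseteq S}\tilde\eta(Q),$$
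where $\tilde\eta(Q)$ is the summand for $Q$ minus its average over sets of size $|Q|$.

The factor multiplying $h_{i,j}$ in $\omega_{i,j}$ is
$$\frac{t^i\binom{C-i}{r-i}}{\binom Cr}\cdot\frac{\binom{C-i-k}{r-i}}{\binom{C-i}{r-i}}.$$
The first fraction is at most $\mu^i$. The second is a probability that equals $1$ at $k=0$ and changes by at most $\mu/t$ when $k$ changes by one. Hence, for regular sizes,
$$w_n(t)=O(\gamma^{m-n}),\qquad w_n(k)-w_n(t)=O\big(\gamma^{m-n}\sqrt{\varepsilon(k)}\big),$$
and $w_m(t)=h_{0,m}(t)+O(\gamma)$.

For $n\ge1$, Cauchy-Schwarz and (11) give
$$\sum_{|Q|=n}t^{-n}\Big(E'\big[\sqrt{\varepsilon(k)}\,1_{Q\subseteq T}\big]\Big)^2\le e^2\gamma\xi.$$
Subtracting an average does not increase a sum of squares. So on $n$-sets, $\tilde\eta$ equals $w_n(t)\eta$ up to an error of squared norm $O(\gamma^{2(m-n)+1}V)$.

Passing from a function $f$ on $n$-sets to $S\mapsto\sum_{Q\subseteq S}f(Q)$ on $m$-sets multiplies the squared norm by at most $O((C/t)^{m-n})=O(\gamma^{n-m})$. The terms with $n<m$ therefore have squared norm $O(\gamma V)$. The term $n=m$ equals $h_{0,m}(t)\eta$ up to the same error. This proves (16).

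**Step 5: The asymmetries of $U$ and $T$ cannot cancel.** For $m\in[r]$, define on $x>0$
$$d\nu=\rho_0^{-1}t^{-m}e^{-x-mx/t}(1-e^{-x/t})^{r-m}(1-e^{-x})^m\,dx,$$
$$A(x)=(1+e^{-x})^m,\qquad B(x)=r\big(t(e^{x/t}-1)\big)^{m-1}.$$
The density of $\nu$ is $\Omega(1)$ on $[1,4]$, uniformly in $t\ge1$.

Substitute $z=x/t$, after integrating by parts in $h_{m,0}$. The pair $\big(h_{m,0}(t),(-1)^mh_{0,m}(t)\big)$ becomes
$$\Big(\int d\nu,\int B\,d\nu\Big)\ \text{ for }\ell=1,\qquad \Big(\int A\,d\nu,\int AB\,d\nu\Big)\ \text{ for }\ell=2.$$

Let $m\ge2$. Then $A$ decreases and $B$ increases, so the determinant of these two pairs has absolute value
$$\iint_{x<y}\big(A(x)-A(y)\big)\big(B(y)-B(x)\big)\,d\nu(x)\,d\nu(y)=\Omega(1).$$
For the last bound, restrict to $x\in[1,2]$ and $y\in[3,4]$, where $B(y)-B(x)\ge1$. The entries are $O(1)$ by (15), so
$$f_1(S)^2+f_2(S)^2=\Omega\big(\zeta(S)^2+\eta(S)^2\big).$$

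For $m=1$ we have $h_{1,0}(t)=\Omega(1)$. Since $P(c\in T)=\gamma$ for every $c$,
$$t^{-1}\sum_c\eta(\{c\})^2\le t^{-1}\sum_cP(c\in T,\ T\text{ irregular})^2\le\gamma\xi=O(\gamma V).$$
Summing over all $m$ gives $\|f_1\|^2+\|f_2\|^2\ge\Omega(V)-O(\gamma V)$. We may therefore fix $\ell$ so that $f=f_\ell$ satisfies $\|f\|^2=\Theta(V)$.

**Step 6: Conclusion.** Put $\Phi=\sum_{1\le|S|\le r}t^{-|S|}f(S)Y_S$. Since $E\Phi=0$, (16) gives
$$-E[\Phi D]=\langle f,\hat L\rangle=\Omega(V).$$

By (12) and (15), the quantities $H_Q=\sum_{S\supseteq Q}t^{-|S\setminus Q|}f(S)^2$ are all $O(\gamma)$. Apply Lemma 3 to the variables $Y_c/(2t)$, with $\sigma=1/(4t)$. This gives
$$E\Phi^4=O\Big(\sum_Qt^{-|Q|}H_Q^2\Big)=O(\gamma\|f\|^2)=O(\gamma V).$$
By Hölder's inequality and (14),
$$|E[\Phi D]|\le(E\Phi^4)^{1/4}(ED)^{3/4}=O(\gamma^{1/4}V).$$

For sufficiently small $\gamma$, the two bounds on $E[\Phi D]$ force $V=0$. In particular $\zeta$ vanishes on $r$-sets, so $U$ is uniform.

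For uniform $U$, any placement satisfies $EL=Eg(k)\ge g(t)=\rho_0$, because $g$ is convex and nonincreasing and $Ek\le t$. By Lemma 1, the optimal per user rate is exactly $\rho_0$. ∎

**Remark 3.** A restriction on the memory is necessary. Since $\vartheta(y)\to0$ as $y\to\infty$, Theorem 3(b) shows that $\gamma_r$ cannot be taken as an absolute constant times $1/r$. Exact optimality can also fail when $r\le t$, as the case $(C,r,t)=(5,2,2)$ in [5, Table I] shows.

## IV. Conclusion

Under uncoded placement, with $N\ge K$ and positive integer $t$, the combinatorial topology is exactly the best one whenever $M/N\le\gamma_r$. Over the whole range $M/N<1/r$, core networks attain the optimal exponent as $r,t\to\infty$. For fixed $r/t$ and $rM/N$, a core improves this exponent precisely when $rM/N>\vartheta(r/t)$.

We have not determined the largest admissible $\gamma_r$, or the exact value of $\rho^*$ beyond it. Our converses do not cover coded placement.
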